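\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\operatorname{T}}}
\newcommand{\Bt}{\tilde{\mathbf B}}
\newcommand{\XW}{\mathbf\Xi_{\mathbf W}}
\newcommand{\Xf}{\mathbf\Xi_{\mathbf f}}
\newcommand{\mf}{\bm\mu_{\mathbf f}}
\newcommand{\ma}{\bm\mu_{\mathbf a}}

\begin{document}

\title{A Short Proof of the Low-Rank Interpretation of Feature Extraction
in Feedforward Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of
Shisher, Ornee, and Sun: when data and label are weakly dependent, the
optimal weight and input feature of a network layer are given by a truncated
singular value decomposition of a matrix of Bayes actions. The proof has two
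steps. (i) One use of Taylor's formula turns the excess risk into the mean
square of a single residual vector. (ii) Each discarded singular value bounds
this residual from below in its own direction, which exists because any
$n-1$ vectors in $\mathbb R^n$ have a common normal. Neither the
Eckart--Young theorem nor any singular value inequality is invoked. The
argument covers output and hidden layers, and allows a singular Hessian, as
in softmax regression.
\end{abstract}

\section{Introduction}
A neural network trained for classification or estimation compresses its
input into a few features, and it is natural to ask which features it should
keep. When the label depends only weakly on the data, the answer is
spectral. This was shown for softmax regression by Huang, Xu, Zheng, and
Wornell \cite{HXZW}, and for general smooth losses and activation functions
by Shisher, Ornee, and Sun \cite{SOS}. The main result of \cite{SOS} is its
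Theorem~3, which solves a matrix problem, together with its Lemmas~2 and~3,
which reduce the training of a layer to that problem.

This paper proves all three from calculus and the existence of the singular
value decomposition (SVD). The contributions are the following:
\begin{itemize}
\item We derive the reduction from a single residual vector (see
Lemmas~\ref{lem:local}--\ref{lem:quad}) and solve the matrix problem by
counting linear equations (see Theorem~\ref{thm:main}). The complete proof
consists of Appendices~\ref{app:local}, \ref{app:quad}, and~\ref{app:main}.
\item We recover the other theorems of \cite{SOS} and their hidden-layer
versions (see Theorem~\ref{thm:fixed} and Corollary~\ref{cor:hidden}). We
also check that the matrix solution comes from actual weights, and that it is
optimal for the original risk up to $o(\epsilon^2)$ (see
Corollary~\ref{cor:risk}).
\end{itemize}

\subsection{Related Work}
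The statements we prove are due to \cite{SOS}, which builds on \cite{HXZW}.
Both papers expand the risk to second order and separate a mean term from a
centered term, and we keep this plan. A related function-space theory is
developed in \cite{XZ}. The only earlier proof for general losses that we
know is the one in \cite{SOS}. It uses a separate continuity lemma for the
Hessian along Bayes actions, expands a quadratic form in three auxiliary
vectors with vector and matrix remainders, and cancels the cross terms. For
the optimization it then cites the theorem of Schmidt \cite{Schmidt} and
Eckart and Young \cite{EY}.

That theorem needs a proof of its own. It can be deduced from Weyl's
inequalities \cite{Shiozaki}, from von Neumann's trace inequality
\cite[Sec.~3.1.3]{BSS}, or from an analysis of critical points
\cite[App.~F]{XYW}. The usual elementary route replaces the approximant by a
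projection, passes to a maximization over subspaces, and solves this second
problem by Fan's principle \cite{Fan} or by induction on the rank
\cite[Ch.~3]{BHK}. We avoid the second problem by testing the given residual
directly against an orthonormal family. The idea of adapting such a family
to a chain of eigenspaces belongs to Hersch and Zwahlen \cite{HZ}; see
\cite[Sec.~6]{Fulton}. A similar choice of one vector drives the induction in
\cite{BHK}. Our tools are therefore classical, and what we offer is a shorter
complete route to the result of \cite{SOS}.

\section{Model and Problem}

\subsection{Feedforward Network Model}
The network receives an element $x$ of a finite set $\mathcal X$. Starting
from an encoding $\mathbf f^{(0)}(x)\in\mathbb R^{k_0}$, its $m$ hidden
layers compute
\[
\mathbf f^{(i)}(x)=\mathbf h^{(i)}\big({\mathbf W^{(i)}}\T
\mathbf f^{(i-1)}(x)+\mathbf b^{(i)}\big)\in\mathbb R^{k_i}.
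\]
Write $k=k_m$, and let $\Lambda$ be the set of features
$\mathbf f=\mathbf f^{(m)}$ obtainable in this way. The output is the action
$\mathbf h(\mathbf W\T\mathbf f(x)+\mathbf b)$, where
$\mathbf W\in\mathbb R^{k\times n}$ and $\mathbf b\in\mathbb R^n$. The maps
$\mathbf h$ and $\mathbf h^{(i)}$ apply scalar activations $h$ and $h^{(i)}$
to each coordinate. We call $(\mathbf f,\mathbf W,\mathbf b)$ a
\emph{design}.

\subsection{Supervised Learning Problem}
The data $X$ and the label $Y$ have joint distribution $P_{X,Y}$ on a finite
set $\mathcal X\times\mathcal Y$, with strictly positive marginals. An action
$\mathbf a$ in the action set $\mathcal A\subseteq\mathbf h(\mathbb R^n)$
costs $L(y,\mathbf a)$ when the label is $y$, and training minimizes the
expected cost. A \emph{Bayes action} of a distribution $Q$ on $\mathcal Y$ is
a minimizer of $\sum_yQ(y)L(y,\mathbf a)$ over $\mathcal A$. We fix a Bayes
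action $\mathbf a_*$ of $P_Y$ and a vector $\tilde{\mathbf b}$ with
$\mathbf h(\tilde{\mathbf b})=\mathbf a_*$.

\subsection{Reformulation as an Excess Risk}
Let $\mathbf a_x$ be a Bayes action of $P_{Y|X=x}$, that is, a minimizer of
\[
\ell_x(\mathbf a)=\sum_{y}P_{Y|X}(y|x)L(y,\mathbf a).
\]
Training is equivalent to minimizing, over $\mathbf f\in\Lambda$,
$\mathbf W$, and $\mathbf b$, the excess risk
\begin{equation}\label{eq:risk}
\mathcal R=\sum_xP_X(x)\big[\ell_x\big(\mathbf h(\mathbf W\T\mathbf f(x)
+\mathbf b)\big)-\ell_x(\mathbf a_x)\big].
\end{equation}
In asymptotic statements, $P_{X,Y}$ and the design vary with a parameter
$\epsilon\to0$, while $P_X$, $P_Y$, $L$, $h$, and $\tilde{\mathbf b}$ stay
fixed. Vector norms are Euclidean.

\section{Main Results: Low-Rank Structure of\\ Optimal Weights and Features}

\subsection{Analysis of the Output Layer}
The assumptions are numbered as in \cite{SOS}.

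\begin{assumption}\label{as:h}
There are $K,\delta>0$ such that, for all $i$ and all $t\in\mathbb R$,
\[
|h(\tilde b_i+t)-h(\tilde b_i)|\ge K\min(|t|,\delta).
\]
\end{assumption}
In \cite{SOS} this is stated for $|t|<\delta$, and the case $|t|\ge\delta$ is
used in Appendix~B there. For monotone $h$ the first case implies the second.
For general $h$ the second cannot be omitted from Lemma~\ref{lem:local} (see
Appendix~\ref{app:example}). Lemma~\ref{lem:quad} and Theorem~\ref{thm:main}
use neither case.

\begin{assumption}\label{as:bayes}
Each strictly positive distribution $Q$ with $\|Q-P_Y\|\le\gamma$ has a Bayes
action within $O(\gamma)$ of $\mathbf a_*$.
\end{assumption}

\begin{assumption}\label{as:fit}
For the Bayes actions selected in \eqref{eq:close} below, some minimizer of
\eqref{eq:risk} has
$\|\mathbf h(\mathbf W\T\mathbf f(x)+\mathbf b)-\mathbf a_x\|\le\epsilon$ for
all $x$.
\end{assumption}

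\begin{assumption}\label{as:weak}
The data and the label are $\epsilon$-dependent:
\[
\sum_{x,y}P_X(x)\frac{(P_{Y|X}(y|x)-P_Y(y))^2}{P_Y(y)}\le\epsilon^2.
\]
\end{assumption}

Since $P_Y(y)\le1$, Assumption~\ref{as:weak} gives
$\|P_{Y|X=x}-P_Y\|\le\epsilon/\sqrt{P_X(x)}$. In particular, $P_{Y|X=x}$ is
strictly positive for small $\epsilon$. As in \cite{SOS}, we select
$\mathbf a_x$ by Assumption~\ref{as:bayes}, so that
\begin{equation}\label{eq:close}
P_{Y|X=x}=P_Y+O(\epsilon),\qquad \mathbf a_x=\mathbf a_*+O(\epsilon).
\end{equation}
Put $\mathbf d=\mathbf b-\tilde{\mathbf b}$ and
$\mathbf z(x)=\mathbf W\T\mathbf f(x)+\mathbf d$. A design is \emph{local} if
$\mathbf z(x)=O(\epsilon)$ for all $x$.

\begin{lemma}[{cf.\ \cite[Lemma~2]{SOS}}]\label{lem:local}
Under Assumptions~\ref{as:h}--\ref{as:weak} and for small $\epsilon$, some
minimizer of \eqref{eq:risk} is a local design.
\end{lemma}
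\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{assumption}\label{as:smooth}
Each $L(y,\cdot)$ is twice continuously differentiable on an open ball in
$\mathcal A$ centered at $\mathbf a_*$, and $h$ is differentiable at each
$\tilde b_i$.
\end{assumption}
This spells out two conditions used in \cite{SOS}: the Bayes action is an
interior point, so the risk has no linear term, and $\mathbf h$ has a
Jacobian
$\mathbf J=\operatorname{Diag}(h'(\tilde b_1),\ldots,h'(\tilde b_n))$.
The Hessian
\[
\mathbf M_L=\sum_yP_Y(y)\nabla^2L(y,\mathbf a_*)
\]
is taken at an interior minimum, so it factors as
$\mathbf R_L\T\mathbf R_L$ with $\mathbf R_L\in\mathbb R^{n\times n}$. It may
be singular.

Let $\mf=\mathbb E[\mathbf f(X)]$ and $\ma=\mathbb E[\mathbf a_X]$. Let $\Xf$
and $\mathbf B$ be the matrices whose columns, indexed by $x$, are
\[
\sqrt{P_X(x)}\,(\mathbf f(x)-\mf)\quad\text{and}\quad
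\sqrt{P_X(x)}\,(\mathbf a_x-\ma),
\]
respectively. Finally, set $\Bt=\mathbf R_L\mathbf B$,
$\XW=\mathbf R_L\mathbf J\mathbf W\T$, and
\begin{equation}\label{eq:eta}
\eta=\|\mathbf R_L(\mathbf a_*-\ma+\mathbf J\mathbf d)+\XW\mf\|^2.
\end{equation}

\begin{lemma}[{\cite[Lemma~3]{SOS}}]\label{lem:quad}
Under Assumptions~\ref{as:bayes}, \ref{as:weak}, and~\ref{as:smooth}, every
local design satisfies
\[
\mathcal R=\tfrac12\|\Bt-\XW\Xf\|_F^2+\tfrac12\eta+o(\epsilon^2).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

The two lemmas lead to the matrix problem
\begin{equation}\label{eq:problem}
\min_{\XW,\,\Xf,\,\mf,\,\mathbf d}\ \tfrac12\|\Bt-\XW\Xf\|_F^2+\tfrac12\eta.
\end{equation}
With one factor held fixed, this is linear least squares. For a matrix
$\mathbf C$ with independent columns, write
$\mathbf C^+=(\mathbf C\T\mathbf C)^{-1}\mathbf C\T$.

\begin{theorem}[{\cite[Theorems~1--2]{SOS}}]\label{thm:fixed}
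(a) Fix $\mf$ and a matrix $\Xf$ of rank $k$, and let $\mathbf J$ be
invertible. Then \eqref{eq:problem} is solved by
\begin{align*}
\XW&=\Bt\Xf\T(\Xf\Xf\T)^{-1},\\
\mathbf d&=\mathbf J^{-1}(\ma-\mathbf a_*)-\mathbf W\T\mf.
\end{align*}
(b) Fix $\mathbf d$ and a matrix $\XW$ of rank $k$. Then \eqref{eq:problem}
is solved by
\[
\Xf=\XW^+\Bt,\quad
\mf=-\XW^+\mathbf R_L(\mathbf a_*-\ma+\mathbf J\mathbf d).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}
The last formula restores a factor $\mathbf R_L$ that is missing from the
statement in \cite{SOS}. Theorem~\ref{thm:fixed} is not needed for the main
theorem, in which both factors are free.

Take any SVD
\[
\Bt=\sum_{j=1}^{N}\sigma_j\mathbf u_j\mathbf v_j\T,\qquad
N=\min(n,|\mathcal X|),
\]
with $\sigma_1\ge\cdots\ge\sigma_N\ge0$. Complete the $\mathbf u_j$ to an
orthonormal basis of $\mathbb R^n$, and put $\sigma_j=0$ for $N<j\le n$. For
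$k\le N$, let $\mathbf U_k=[\mathbf u_1,\ldots,\mathbf u_k]$,
$\mathbf V_k=[\mathbf v_1,\ldots,\mathbf v_k]$, and
$\mathbf\Sigma_k=\operatorname{Diag}(\sigma_1,\ldots,\sigma_k)$.

\begin{theorem}[{Main theorem, \cite[Theorem~3]{SOS}}]\label{thm:main}
Let $k\le\min(n,|\mathcal X|)$. For all $\XW\in\mathbb R^{n\times k}$,
$\Xf\in\mathbb R^{k\times|\mathcal X|}$, $\mf$, and $\mathbf d$,
\begin{equation}\label{eq:bounds}
\|\Bt-\XW\Xf\|_F^2\ge\sum_{j>k}\sigma_j^2\qquad\text{and}\qquad\eta\ge0.
\end{equation}
The two bounds are attained, respectively, whenever
\begin{align}
\XW\Xf&=\mathbf U_k\mathbf\Sigma_k\mathbf V_k\T,\label{eq:pair}\\
\mathbf J(\mathbf d+\mathbf W\T\mf)&=\ma-\mathbf a_*.\label{eq:bias}
\end{align}
Hence every choice satisfying \eqref{eq:pair} and \eqref{eq:bias} is a global
minimizer of \eqref{eq:problem}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

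The proof has a direct meaning for the network. The linearized output
$\mathbf R_L\mathbf J\mathbf z(x)$ is constant in $x$ along $n-k$ orthogonal
directions. These directions can be chosen so that the target
$\mathbf R_L\mathbf a_X$ has variances at least
$\sigma_{k+1}^2,\ldots,\sigma_n^2$ along them, and all of that variance is
lost.

If the hidden layers can produce the singular-vector feature, the conclusion
carries over to the risk \eqref{eq:risk} itself.

\begin{corollary}\label{cor:risk}
Let Assumptions~\ref{as:h}--\ref{as:smooth} hold, let $k\le N$, and suppose
that $\Lambda$ contains the feature
\[
\mathbf f(x)=[v_1(x),\ldots,v_k(x)]\T/\sqrt{P_X(x)},
\]
where $v_j(x)$ is the $x$-th entry of $\mathbf v_j$. Then
\[
\min\mathcal R=\tfrac12\sum_{j>k}\sigma_j^2+o(\epsilon^2).
\]
This feature, with $\mathbf W\T=\mathbf J^{-1}\mathbf B\mathbf V_k$ and the
bias given by \eqref{eq:bias}, attains the minimum up to $o(\epsilon^2)$. The
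exact minimizer in Lemma~\ref{lem:local} attains both bounds in
\eqref{eq:bounds} up to $o(\epsilon^2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{Analysis of Hidden Layers}
Freeze all layers after the $i$-th hidden layer, and let $\mathbf G_i$ be the
map that they compute. The $i$-th layer is then the output layer of a shorter
network with loss
$L^{(i)}(y,\mathbf a)=L(y,\mathbf G_i(\mathbf a))$. The results above hold
for an arbitrary loss, convex or not, so they apply to this network.

\begin{corollary}[{\cite[Corollaries~1--4]{SOS}}]\label{cor:hidden}
Lemmas~\ref{lem:local}--\ref{lem:quad} and
Theorems~\ref{thm:fixed}--\ref{thm:main} remain true when
$(L,h,n,k,\mathbf f,\mathbf W,\mathbf b)$ is replaced by
\[
(L^{(i)},h^{(i)},k_i,k_{i-1},\mathbf f^{(i-1)},\mathbf W^{(i)},
\mathbf b^{(i)})
\]
in all definitions, assumptions, and conclusions.
\end{corollary}

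\subsection{Two Examples}
\subsubsection{Softmax Regression}
Take $h=\exp$ and $L(y,\mathbf a)=-\log(a_y/\sum_{y'}a_{y'})$, with
$\mathbf a_*=P_Y$ and $\mathbf a_x=P_{Y|X=x}$. The Hessian
$\mathbf M_L=\operatorname{Diag}(P_Y)^{-1}-\mathbf 1\mathbf 1\T$ is singular.
Since $\mathbf 1\T\mathbf B=\mathbf 0$, we have
$\Bt\T\Bt=\mathbf B\T\operatorname{Diag}(P_Y)^{-1}\mathbf B$. Thus $\Bt$ has
the same singular values and right singular vectors as the matrix with
$(y,x)$ entry
\[
\frac{P_{X,Y}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}},
\]
and the feature in Corollary~\ref{cor:risk} is the one found in \cite{HXZW}.

\subsubsection{Mean-Square Estimation}
For $L(\mathbf y,\mathbf a)=\frac12\|\mathbf y-\mathbf a\|^2$ on
$\mathcal A=\mathbb R^n$, we have $\mathbf a_x=\mathbb E[\mathbf Y|X=x]$ and
may take $\mathbf R_L=\mathbf I$. Then $\Bt\Bt\T$ is the covariance matrix of
$\mathbb E[\mathbf Y|X]$, so the layer keeps the first $k$ principal
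components of the conditional mean.

\section{Conclusion}
The low-rank description of a trained layer follows from one Taylor formula
and one count of linear equations. The proof needs no convexity of the loss,
no invertibility of its Hessian, and no outside result on matrix
approximation.

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Take the minimizer from Assumption~\ref{as:fit}. By Assumption~\ref{as:h} and
\eqref{eq:close},
\begin{align*}
K\min(|z_i(x)|,\delta)
&\le\|\mathbf h(\tilde{\mathbf b}+\mathbf z(x))-\mathbf a_*\|\\
&\le\epsilon+\|\mathbf a_x-\mathbf a_*\|=O(\epsilon).
\end{align*}
For small $\epsilon$ the right side is below $K\delta$, so the left side
equals $K|z_i(x)|$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
Define the residual
\[
\mathbf r(x)=\mathbf a_x-\mathbf a_*-\mathbf J\mathbf z(x),
\]
which is $O(\epsilon)$ by \eqref{eq:close} and locality. The output
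$\mathbf a=\mathbf h(\tilde{\mathbf b}+\mathbf z(x))$ equals
$\mathbf a_*+\mathbf J\mathbf z(x)+o(\epsilon)$, so
$\mathbf a_x-\mathbf a=\mathbf r(x)+o(\epsilon)$.

For small $\epsilon$, both $\mathbf a$ and $\mathbf a_x$ lie in the ball of
Assumption~\ref{as:smooth}, and $\nabla\ell_x(\mathbf a_x)=\mathbf 0$ by
minimality. Taylor's formula with Lagrange remainder gives a point
$\mathbf c$ on the segment between them such that
\[
\ell_x(\mathbf a)-\ell_x(\mathbf a_x)
=\tfrac12(\mathbf a_x-\mathbf a)\T\nabla^2\ell_x(\mathbf c)\,
(\mathbf a_x-\mathbf a).
\]
Here $\nabla^2\ell_x(\mathbf c)=\sum_yP_{Y|X}(y|x)\nabla^2L(y,\mathbf c)$
tends to $\mathbf M_L$, because $P_{Y|X=x}\to P_Y$ and
$\mathbf c\to\mathbf a_*$. Averaging over $x$, we obtain
\[
\mathcal R=\tfrac12\mathbb E\|\mathbf R_L\mathbf r(X)\|^2+o(\epsilon^2).
\]
A mean square is a variance plus a squared mean. With
$\bar{\mathbf r}=\mathbb E[\mathbf r(X)]$, the $x$-th column of $\Bt-\XW\Xf$
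is $\sqrt{P_X(x)}\,\mathbf R_L(\mathbf r(x)-\bar{\mathbf r})$, so the
variance is $\|\Bt-\XW\Xf\|_F^2$. The squared mean
$\|\mathbf R_L\bar{\mathbf r}\|^2$ is $\eta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
The vector $\mathbf t-\mathbf C\mathbf C^+\mathbf t$ is orthogonal to the
columns of $\mathbf C$. By Pythagoras, $\mathbf s=\mathbf C^+\mathbf t$
therefore minimizes $\|\mathbf t-\mathbf C\mathbf s\|$. For (a), apply this
with $\mathbf C=\Xf\T$ to each row of $\Bt$, and note that the stated
$\mathbf d$ makes $\eta=0$. For (b), apply it with $\mathbf C=\XW$ to each
column of $\Bt$ and to
$\mathbf t=-\mathbf R_L(\mathbf a_*-\ma+\mathbf J\mathbf d)$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $j=k+1,\ldots,n$ in turn, choose a unit vector
$\mathbf q_j\in\mathbb R^n$ orthogonal to
\[
\underbrace{\text{the columns of }\XW}_{k},\quad
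\underbrace{\mathbf q_{k+1},\ldots,\mathbf q_{j-1}}_{j-k-1},\quad
\underbrace{\mathbf u_{j+1},\ldots,\mathbf u_n}_{n-j}.
\]
This is possible because the list has only $n-1$ vectors. Let
$\mathbf E=\Bt-\XW\Xf$. Orthogonality to the first and third groups gives
\[
\|\mathbf E\T\mathbf q_j\|^2=\|\Bt\T\mathbf q_j\|^2
=\sum_{i\le j}\sigma_i^2(\mathbf u_i\T\mathbf q_j)^2\ge\sigma_j^2,
\]
since $\sum_{i\le j}(\mathbf u_i\T\mathbf q_j)^2=1$. The second group makes
the $\mathbf q_j$ orthonormal, so Bessel's inequality for each column of
$\mathbf E$ yields
\[
\|\mathbf E\|_F^2\ge\sum_{j>k}\|\mathbf E\T\mathbf q_j\|^2
\ge\sum_{j>k}\sigma_j^2.
\]
Under \eqref{eq:pair} we have
$\mathbf E=\sum_{k<j\le N}\sigma_j\mathbf u_j\mathbf v_j\T$, and equality
holds. Finally, $\eta$ is a squared norm by \eqref{eq:eta}, and it vanishes
under \eqref{eq:bias}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:risk}}\label{app:risk}
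Assumption~\ref{as:h} gives $|h'(\tilde b_i)|\ge K$, so $\mathbf J$ is
invertible. Let $\mathbf p$ be the vector with entries $\sqrt{P_X(x)}$; then
$\Bt\mathbf p=\mathbf 0$. The stated design has
\[
\XW=\Bt\mathbf V_k=\mathbf U_k\mathbf\Sigma_k,\qquad
\Xf=\mathbf V_k\T(\mathbf I-\mathbf p\mathbf p\T).
\]
It satisfies \eqref{eq:pair}, since
$\mathbf\Sigma_k\mathbf V_k\T\mathbf p=\mathbf U_k\T\Bt\mathbf p=\mathbf 0$.
It is also local: by \eqref{eq:bias},
\[
\mathbf J\mathbf z(x)=\mathbf B\mathbf V_k(\mathbf f(x)-\mf)+\ma-\mathbf a_*,
\]
where $\mathbf V_k$ and $\mathbf f$ are bounded, while $\mathbf B$ and
$\ma-\mathbf a_*$ are $O(\epsilon)$ by \eqref{eq:close}. By
Lemma~\ref{lem:quad} and Theorem~\ref{thm:main}, its risk is
$\frac12\sum_{j>k}\sigma_j^2+o(\epsilon^2)$.

The minimizer in Lemma~\ref{lem:local} has no larger risk, so by
Lemma~\ref{lem:quad} it satisfies
\[
\Big(\|\Bt-\XW\Xf\|_F^2-\sum_{j>k}\sigma_j^2\Big)+\eta\le o(\epsilon^2).
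\]
Both summands are nonnegative by \eqref{eq:bounds}, so both are
$o(\epsilon^2)$. Lemma~\ref{lem:quad} then gives the value of
$\min\mathcal R$. \hfill$\square$

\section{The Range of $t$ in Assumption~\ref{as:h}}\label{app:example}
We show that Lemma~\ref{lem:local} is false if Assumption~\ref{as:h} is
required only for $|t|<\delta$. Take $n=2$, $k=1$, the squared loss, and $X$
uniform on $\{-1,0,1\}$. Given $X=x$, let $\mathbf Y=\pm[1,2]\T$ with
probabilities $(1\pm\epsilon x)/2$. Then $\mathbf a_*=\mathbf 0$ and
$\mathbf a_x=\epsilon x[1,2]\T$, and Assumptions~\ref{as:bayes}
and~\ref{as:weak} hold. Let $h$ be a smooth map of $\mathbb R$ onto itself
with $h(t)=e^t-1$ on $[-1,1]$ and $h(t)=t-5$ on $[4,6]$. With
$\tilde{\mathbf b}=\mathbf 0$, the restricted assumption holds.

Let $\Lambda$ contain $f(x)=x$. With $\mathbf W=\epsilon[1,2]$ and
$\mathbf b=[5,5]\T$, this feature has zero excess risk for $\epsilon<1/2$.
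Hence every minimizer outputs $\mathbf a_x$ exactly, and
Assumption~\ref{as:fit} holds. If a minimizer were a local design, then for
small $\epsilon$ it would have
\[
\mathbf z(x)=[\log(1+\epsilon x),\ \log(1+2\epsilon x)]\T.
\]
These are three distinct points on the graph of the strictly concave function
$s\mapsto\log(2e^s-1)$. But $k=1$ forces them to be collinear, which is a
contradiction.

\end{document}
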